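# Distance to total ill-posedness in linear and convex infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear and convex optimization problems in a Banach space, with a continuous objective function and arbitrarily many lower semicontinuous inequality constraints. The objective is perturbed by a linear function and each constraint by its own affine function, perturbations being measured uniformly over the constraints. A problem is totally ill-posed when it lies on the boundary of both the consistent and the solvable problems.

We give an exact formula, in terms of the nominal data, for the distance from any problem to the totally ill-posed ones. We prove that this distance is the larger of the distances to inconsistency and to solvability, and we compute the latter. No boundedness, reflexivity or constraint qualification is required. The case of distance zero extends the characterization obtained by Hantoute and López for linear problems in the Euclidean space.

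**Key words.** Semi-infinite and infinite programming, total ill-posedness, distance to ill-posedness, solvability, consistency.

**Mathematics Subject Classification (2020):** 90C34, 90C31, 90C25, 49K40

## 1 Introduction

Let $X\neq\{0\}$ be a real Banach space and $T$ any non-empty set. We study the problem

$$\begin{array}{rl}\pi: & \operatorname{Inf}\ \varphi(x):=h(x)+\langle c,x\rangle\\ & \text{s.t. } g_t(x):=h_t(x)+\langle a_t,x\rangle-b_t\le 0,\quad t\in T,\end{array}\tag{1}$$

where $c,a_t\in X^*$ and $b_t\in\mathbb R$. The function $h:X\to\mathbb R$ is convex and continuous, and the functions $h_t:X\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous (lsc). These functions stay fixed, and only $c$, $a_t$ and $b_t$ are perturbed. In the *linear case*, $h$ and all the $h_t$ vanish. If moreover $X=\mathbb R^n$, then (1) is a linear semi-infinite programming (LSIP) problem.

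The *parameter space* $\Pi$ consists of all choices of the coefficients. We write $\Pi_c$, $\Pi_i$, $\Pi_b$ and $\Pi_s$ for the sets of *consistent*, *inconsistent*, *bounded* (with finite optimal value) and *solvable* problems. We fix any norm on $X\times\mathbb R$ inducing the product topology, use the dual norms on $X^*$ and $X^*\times\mathbb R$, and endow $\Pi$ with the *extended distance*

$$\delta(\pi',\pi):=\max\Big\{\|c'-c\|,\ \sup_{t\in T}\|(a'_t,b'_t)-(a_t,b_t)\|\Big\}.$$

The *totally ill-posed* problems are the elements of

$$\Pi_{\rm tot}:=(\operatorname{bd}\Pi_c)\cap(\operatorname{bd}\Pi_s)=(\operatorname{cl}\Pi_i)\cap(\operatorname{cl}\Pi_s),\tag{2}$$

where the second equality holds because $\Pi_s\subset\Pi_c$.

Renegar [12] introduced distances to ill-posedness as condition measures for linear programming, and Nunez [10] characterized the boundary of the primal-dual feasible instances of conic programs. For LSIP, Cánovas, López, Parra and Toledo computed $\delta(\pi,\operatorname{bd}\Pi_c)$ in [2]. Convex and infinite-dimensional versions are found in [6] and in Ioffe [9]. The set $\operatorname{bd}\Pi_s$ is described for LSIP in [3]. The distance to it is obtained in [4] for solvable problems and for some unsolvable ones, with bounds in the remaining cases.

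The results on $\Pi_{\rm tot}$ known to us concern LSIP and decide membership only. In [3] the question is reduced to recognizing the set $\operatorname{cl}(\Pi_c\cap\operatorname{bd}\Pi_c)$, and [5] gives sufficient conditions. Hantoute and López [8, Propositions 4 and 5] characterized that set, and hence $\Pi_{\rm tot}$, through the coefficients of $\pi$. Their criterion consists of three alternative pairs of conditions. Their proof also estimates $\delta(\pi,\Pi_c\cap\operatorname{bd}\Pi_c)$ within a constant factor, but it does not give $\delta(\pi,\Pi_{\rm tot})$.

Our main result, Theorem 1, determines $\delta(\pi,\Pi_{\rm tot})$ for every problem (1). It rests on two facts. The first is the identity

$$\delta(\pi,\Pi_{\rm tot})=\max\{\delta(\pi,\Pi_i),\ \delta(\pi,\Pi_s)\},\tag{3}$$

of which only the inequality $\ge$ follows from (2). The second is an exact formula for $\delta(\pi,\Pi_s)$, which includes the cases where [4] provides bounds. To our knowledge, the resulting formula for $\delta(\pi,\Pi_{\rm tot})$ is new even in ordinary linear programming.

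Section 2 fixes the notation and collects the tools. Section 3 contains the distance formulas and the characterization of $\Pi_{\rm tot}$ that follows from them. Section 4 extends the geometrical alternatives of [3] and [8] to Banach spaces, first for linear objectives and then for linear problems with bounded right-hand sides. It ends with examples, one of which shows that $c$ and the convex hull of the vectors $(a_t,b_t)$ do not determine the distance.

## 2 Preliminaries

We put $[\alpha]_+:=\max\{\alpha,0\}$, $\inf\emptyset:=+\infty$ and $0/0:=0$. The symbol $\operatorname{cl}^*$ denotes weak\* closure, $\operatorname{co}$ the convex hull, and $\partial$ the convex subdifferential.

For $x\in X$ let $\hat x:=(x,-1)$. We identify $p=(a,b)\in X^*\times\mathbb R$ with the affine function

$$p(x):=\langle p,\hat x\rangle=\langle a,x\rangle-b.$$

Thus every continuous affine function, in particular every constant function, has a norm, and $|p(x)|\le\|p\|\|\hat x\|$. By the Hahn–Banach theorem, any value $\gamma$ is taken at $x$ by some $p$ of norm $|\gamma|/\|\hat x\|$.

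With $\pi$ we associate

$$g:=\sup_{t\in T}g_t,\qquad D:=\{x\in X: g(x)<+\infty\}.$$

Objects attached to another problem carry its superscript. If $\delta(\pi',\pi)<+\infty$, then $D'=D$ and

$$|g'(x)-g(x)|\le\delta(\pi',\pi)\|\hat x\|\quad\text{for all }x\in D.\tag{4}$$

We use two classical theorems.

**Proposition 1**

(i) (Fan [7]) *Let $K$ be a non-empty compact convex subset of a Hausdorff topological vector space and $Y$ a non-empty convex set. Let $\Phi:K\times Y\to\mathbb R$ be concave and upper semicontinuous in the first variable and convex in the second. If for each $y\in Y$ some $k\in K$ satisfies $\Phi(k,y)\ge0$, then a single $k\in K$ does so for all $y\in Y$.*

(ii) (Brøndsted and Rockafellar [1]) *Let $\psi$ be a proper lsc convex function on a Banach space, let $\varepsilon,\lambda>0$, and let $\psi(x_0)\le\inf\psi+\varepsilon$. Then there are $x$ and $\xi\in\partial\psi(x)$ with $\|x-x_0\|\le\varepsilon/\lambda$ and $\|\xi\|\le\lambda$.*

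In applications of (i), dual spaces carry the weak\* topology, so that their closed balls are compact.

The next facts are essentially known (see [2], [6] and [9] for the first two). We prove them in the form needed here.

**Proposition 2** *For $\pi\in\Pi$ the following statements hold:*

(i) $\delta(\pi,\Pi_c)=\inf_{x\in D}[g(x)]_+/\|\hat x\|$.

(ii) $\delta(\pi,\Pi_i)=\sup_{x\in X}[-g(x)]_+/\|\hat x\|=\min\{\|q\|: g+q\ge0\}$. *In particular, $\pi\in\operatorname{cl}\Pi_i$ if and only if $g\ge0$.*

(iii) *If $\pi\in\Pi_b$, then $\pi\in\operatorname{cl}\Pi_s$.*

(iv) *If $\inf g=0$, then $\pi\in\operatorname{cl}(\Pi_c\cap\operatorname{bd}\Pi_c)$.*

**Proof.** (i) The inequality $\ge$ follows from (4). Conversely, $x\in D$ becomes feasible when we add to every constraint an affine function of norm $[g(x)]_+/\|\hat x\|$ whose value at $x$ is $-[g(x)]_+$.

(ii) Call the supremum $r$. It is finite because $g$ has a continuous affine minorant. By (4), every problem at distance less than $r$ from $\pi$ is consistent, so $r\le\delta(\pi,\Pi_i)$. If $g+q\ge0$, adding $q+\varepsilon$ with $\varepsilon>0$ to every constraint gives an inconsistent problem, so $\delta(\pi,\Pi_i)\le\|q\|$.

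Finally, $g(x)+r\|\hat x\|\ge0$ on $D$. Proposition 1(i), with $\Phi(q,x)=g(x)+q(x)$, gives $q$ with $\|q\|\le r$ and $g+q\ge0$. (If $D=\emptyset$, take $q=0$.)

(iii) Apply Proposition 1(ii) to the sum of $\varphi$ and the indicator function of the feasible set. It gives arbitrarily small $\xi$ such that $\varphi-\xi$ attains its minimum on that set.

(iv) Given $\varepsilon>0$, choose $x_0$ with $g(x_0)\le\varepsilon$, and apply Proposition 1(ii) to $g$ with $\lambda=\varepsilon/(1+\|x_0\|)$. The resulting $x$ and $\xi$ satisfy

$$\|\xi\|\le\varepsilon,\qquad|\langle\xi,x\rangle|\le2\varepsilon,\qquad0\le g(x)\le g(x_0)+\langle\xi,x-x_0\rangle\le2\varepsilon.$$

Hence the affine function $-g(x)-\langle\xi,\cdot-x\rangle$ tends to zero in norm with $\varepsilon$. Adding it to every constraint gives a problem with $g'\ge0=g'(x)$, which lies in $\Pi_c\cap\operatorname{bd}\Pi_c$ by (ii). ■

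## 3 Distance to the total ill-posedness

In this section we compute the distance to solvability (Proposition 3) and prove (3) (Proposition 4). Theorem 1 combines the two.

For $x,y\in D$ and $t\in T$, define

$$\rho_t(x,y):=\sup\{-\alpha g_t(x)-\beta g_t(y):\ \alpha\in\mathbb R,\ \beta\ge0,\ \|\alpha\hat x+\beta\hat y\|\le1\},$$

and $\rho(x,y):=\inf_{t\in T}\rho_t(x,y)$. Each $\rho_t(x,y)$ is the value of a problem in two real variables, involving just two values of one constraint. For $x\in D$, put

$$e_0(x):=\max\left\{\frac{[g(x)]_+}{\|\hat x\|},\ \sup_{y\in D}\rho(x,y)\right\},$$

$$e(x):=\max\left\{\frac{[g(x)]_+}{\|\hat x\|},\ \sup_{y\in D}\min\Big\{\frac{[\varphi(x)-\varphi(y)]_+}{\|x-y\|},\ \rho(x,y)\Big\}\right\}.\tag{5}$$

We need three lemmas. The first explains the meaning of $\rho_t$.

**Lemma 1** *Let $x,y\in D$ and $r\ge0$. Then $\rho_t(x,y)\le r$ if and only if there is $p\in X^*\times\mathbb R$ such that*

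$$\|p\|\le r,\qquad g_t(x)+p(x)=0,\qquad g_t(y)+p(y)\ge0.\tag{6}$$

**Proof.** If (6) holds and $\beta\ge0$, then

$$-\alpha g_t(x)-\beta g_t(y)\le\alpha p(x)+\beta p(y)\le r\|\alpha\hat x+\beta\hat y\|.$$

Conversely, if $\rho_t(x,y)\le r$, homogeneity gives $\alpha g_t(x)+\beta g_t(y)+r\|\alpha\hat x+\beta\hat y\|\ge0$ for all $\alpha\in\mathbb R$ and $\beta\ge0$. By Proposition 1(i), some $p$ with $\|p\|\le r$ satisfies

$$\alpha(g_t+p)(x)+\beta(g_t+p)(y)\ge0$$

for all such $\alpha$ and $\beta$. This is (6). ■

**Remark 1** In the linear case, Lemma 1 says that $\rho_t(x,y)$ is the distance from $(a_t,b_t)$ to the set $\{(a,b):\langle a,x\rangle=b,\ \langle a,y\rangle\ge b\}$. For the Euclidean norm and $y\ne x$, let $u,v$ be obtained from $\hat x,\hat y$ by Gram–Schmidt orthonormalization. Then

$$\rho_t(x,y)^2=\langle(a_t,b_t),u\rangle^2+[-\langle(a_t,b_t),v\rangle]_+^2.$$

**Lemma 2** *Let $x,y\in D$. If $x$ is feasible for $\pi'$ and $\delta(\pi',\pi)<\rho(x,y)$, then $g'(x+\theta(y-x))<0$ for all small $\theta>0$.*

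**Proof.** We claim that there is $\kappa>0$ such that

$$\min\{g'_t(x),g'_t(y)\}\le-\kappa\quad\text{for all }t\in T.$$

Otherwise, since $x$ is feasible, there are indices $t_k$ with $g'_{t_k}(x)\to0$ and $[-g'_{t_k}(y)]_+\to0$. Take $\xi\in X^*$ with $\langle\xi,y-x\rangle=1$ if $y\neq x$, and $\xi=0$ if $y=x$. The affine functions

$$p_k:=-g'_{t_k}(x)+[-g'_{t_k}(y)]_+\langle\xi,\cdot-x\rangle$$

tend to zero in norm. Moreover, $g'_{t_k}+p_k$ vanishes at $x$ and is non-negative at $y$. Lemma 1 gives $\rho_{t_k}(x,y)\le\delta(\pi',\pi)+\|p_k\|$, which contradicts the hypothesis for large $k$.

The claim and convexity yield, for $0<\theta<1$,

$$g'(x+\theta(y-x))\le\max\{-\theta\kappa,\ -(1-\theta)\kappa+\theta g'(y)\}.$$

As $g'(y)$ is finite, the right-hand side is negative for small $\theta$. ■

The third lemma constructs the perturbation. The idea of making nearly active constraints active comes from [8, proof of Proposition 4], and perturbations that are constant on blocks of constraints were studied in [6]. Here we form finitely many blocks according to the values $g_t(x)$ and choose their perturbations by the minimax theorem. This gives the exact constant and works without reflexivity.

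**Lemma 3** *Let $x\in D$ and $r>0$ satisfy $g(x)\le r\|\hat x\|$. Let $Y\subset D$ be a convex set with $\rho(x,y)<r$ for all $y\in Y$. Then, for every $\varepsilon>0$, there is $\pi'$ with $c'=c$ such that*

$$\delta(\pi',\pi)\le r+2\varepsilon,\qquad g'(x)\le0,\qquad g'\ge0\ \text{ on }Y.$$

**Proof.** If $Y=\emptyset$, use the perturbation in the proof of Proposition 2(i). Assume $Y\neq\emptyset$, and let

$$S:=\{t\in T:|g_t(x)|\le r\|\hat x\|\}.$$

For $t\notin S$ we have $g_t(x)<0$. By Lemma 1, $S$ contains every $t$ such that $\rho_t(x,y)\le r$ for some $y\in D$. In particular, $S\neq\emptyset$.

The numbers $g_t(x)$, $t\in S$, lie in a bounded interval. We can therefore partition $S$ into non-empty sets $S_1,\dots,S_m$ and choose numbers $\gamma_j$, with $|\gamma_j|\le r\|\hat x\|$, so that the constant functions

$$k_t:=\gamma_j-g_t(x),\qquad t\in S_j,$$

have norm at most $\varepsilon$. Put

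$$G_j:=\sup_{t\in S_j}(g_t+k_t),\qquad L_j:=\{p:\ \|p\|\le r+\varepsilon,\ p(x)=-\gamma_j\}.$$

Each $G_j$ is finite and convex on $D$, and each $L_j$ is non-empty. Let $K$ be the set of families $(\lambda_j,q_j)_{j=1}^m$ satisfying

$$\lambda_j\ge0,\qquad\sum_j\lambda_j=1,\qquad\|q_j\|\le\lambda_j(r+\varepsilon),\qquad q_j(x)=-\lambda_j\gamma_j.$$

This set is convex, and it is compact when the $q_j$ carry the weak\* topology. On $K\times Y$ consider

$$\Phi((\lambda,q),y):=\sum_{j=1}^m\big(\lambda_jG_j(y)+q_j(y)\big),$$

which is affine and continuous in $(\lambda,q)$ and convex in $y$.

Given $y\in Y$, choose $t$ with $\rho_t(x,y)<r$, and $p$ as in (6). Let $j$ be such that $t\in S_j$. Then $p-k_t\in L_j$ and

$$G_j(y)+(p-k_t)(y)\ge g_t(y)+p(y)\ge0.$$

So $\Phi(\cdot,y)$ is non-negative at the point of $K$ whose $j$th component is $(1,p-k_t)$ and whose other components vanish. By Proposition 1(i), there is $(\lambda,q)\in K$ with $\Phi((\lambda,q),\cdot)\ge0$ on $Y$.

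Set $p_j:=q_j/\lambda_j\in L_j$ if $\lambda_j>0$, and take any $p_j\in L_j$ otherwise. Define

$$g'_t:=\begin{cases}g_t+k_t+p_j,&t\in S_j,\\ g_t,&t\notin S.\end{cases}$$

Then $\delta(\pi',\pi)\le r+2\varepsilon$. Also $g'_t(x)=0$ for $t\in S$, so $g'(x)\le0$. Finally, for $y\in Y$,

$$g'(y)\ge\max_j\big(G_j(y)+p_j(y)\big)\ge\Phi((\lambda,q),y)\ge0.\qquad■$$

We can now identify $e_0(x)$ and $e(x)$ as backward errors of $x$, in the spirit of the Oettli–Prager theorem for linear equations [11].

**Proposition 3** *Let $\pi\in\Pi$. For every $x\in D$:*

(i) *$e_0(x)$ is the distance from $\pi$ to the set of problems in $\operatorname{bd}\Pi_c$ for which $x$ is feasible;*

(ii) *$e(x)$ is the distance from $\pi$ to the set of problems for which $x$ is optimal.*

*Consequently,*

$$\delta(\pi,\Pi_c\cap\operatorname{bd}\Pi_c)=\inf_{x\in D}e_0(x),\qquad\delta(\pi,\Pi_s)=\inf_{x\in D}e(x).\tag{7}$$

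**Proof.** We begin with the lower bounds. Let $x$ be feasible for $\pi'$, with $r:=\delta(\pi',\pi)<+\infty$. By (4), $[g(x)]_+\le r\|\hat x\|$. Suppose that $y\in D$ satisfies $\rho(x,y)>r$. Lemma 2 gives $\theta\in\,]0,1[$ with $g'(x+\theta(y-x))<0$.

If $\pi'\in\operatorname{bd}\Pi_c$, this contradicts Proposition 2(ii). So no such $y$ exists, and $e_0(x)\le r$.

If $x$ is optimal for $\pi'$, then

$$\varphi'(x)\le\varphi'(x+\theta(y-x))\le(1-\theta)\varphi'(x)+\theta\varphi'(y).$$

Thus $\varphi'(x)\le\varphi'(y)$, and so $\varphi(x)-\varphi(y)\le r\|x-y\|$. Therefore $e(x)\le r$.

We turn to the upper bounds. For (i), take $r>e_0(x)$ and $\varepsilon>0$, and apply Lemma 3 with $Y=D$. The resulting problem has $x$ as a feasible point and satisfies $g'\ge0$ on $X$. Hence it lies in $\operatorname{bd}\Pi_c$, and it is within $r+2\varepsilon$ of $\pi$.

For (ii), take $r>e(x)$ and $\varepsilon>0$, and consider the convex set

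$$Y:=\{y\in D:\ \varphi(y)+r\|y-x\|<\varphi(x)\}.$$

By (5), $\rho(x,y)\le e(x)<r$ on $Y$. Let $\pi'$ be given by Lemma 3.

Since $\varphi$ is convex and continuous, there is $\xi\in\partial\varphi(x)$. The affine function $\langle\xi,x-\cdot\rangle$ vanishes at $x$ and is positive on $Y$. Add to every constraint of $\pi'$ the same positive multiple of this function, of norm at most $\varepsilon$. The new feasible set $F$ is convex and satisfies $x\in F\subset D\setminus Y$. Hence

$$\varphi(y)+r\|y-x\|\ge\varphi(x)\quad\text{for all }y\in F.$$

Proposition 1(i) provides $\zeta\in X^*$ with $\|\zeta\|\le r$ and $\varphi(y)+\langle\zeta,y-x\rangle\ge\varphi(x)$ on $F$. Replacing $c$ by $c+\zeta$, we obtain a problem within $r+3\varepsilon$ of $\pi$ for which $x$ is optimal. Letting $r$ and $\varepsilon$ decrease proves (i) and (ii).

A point outside $D$ is infeasible for every problem at finite distance from $\pi$, so (7) follows. ■

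The first formula in (7) is an exact quantitative version of [8, Proposition 4].

To prove (3), we join a solvable problem to $\operatorname{cl}\Pi_i$ by a path that stays in a given ball. The path is chosen so that it cannot pass through an unbounded problem on the way.

**Proposition 4** *Identity (3) holds for every $\pi\in\Pi$.*

**Proof.** In view of (2), it suffices to take a real number $r>\max\{\delta(\pi,\Pi_i),\delta(\pi,\Pi_s)\}$ and find a totally ill-posed problem within $r$ of $\pi$.

By Proposition 2(ii), there is $q$ with $\|q\|\le r$ and $g+q\ge0$. Choose $\pi^0\in\Pi_s$ with $\delta(\pi^0,\pi)\le r$, and write $g^0_t=g_t+p_t$ with $\|p_t\|\le r$. Let $v$ be the optimal value of $\pi^0$, and put $\psi:=\varphi^0-v$.

Since $\max\{g^0,\psi\}\ge0$ on the non-empty set $D$, Proposition 1(i) gives $\lambda\in[0,1]$ such that

$$\lambda g^0+(1-\lambda)\psi\ge0\quad\text{on }D.\tag{8}$$

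If $\lambda=1$, then $g^0\ge0$ and $\pi^0$ itself is totally ill-posed. Assume from now on that $\lambda<1$.

First we replace the family $(p_t)$ by a single affine function. For $y\in D$ and $w\in X\times\mathbb R$, let

$$\Gamma(y,w):=\sup_{t\in T}\{g_t(y)+\langle p_t,w\rangle\}.$$

This function is finite, jointly convex and $r$-Lipschitz in $w$. In particular,

$$\Gamma(y,\hat y-w)+r\|w\|\ge\Gamma(y,\hat y)=g^0(y).$$

Together with (8), this allows us to apply Proposition 1(i), on the ball $\|p\|\le r$, to

$$\Phi(p,(y,w)):=\lambda\big(\Gamma(y,\hat y-w)+\langle p,w\rangle\big)+(1-\lambda)\psi(y).$$

We obtain $p$ in that ball with $\Phi(p,\cdot)\ge0$. Taking $w=s\hat y$ gives

$$\lambda\sup_{t\in T}\big(g_t+(1-s)p_t+sp\big)(y)+(1-\lambda)\psi(y)\ge0\quad\text{for }y\in D,\ s\in[0,1].\tag{9}$$

Now, for $s\in[0,2]$, let $\pi^s$ have objective $\varphi^0$ and constraint functions

$$g^s_t:=\begin{cases}g_t+(1-s)p_t+sp,&0\le s\le1,\\ g_t+(2-s)p+(s-1)q,&1\le s\le2.\end{cases}$$

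This path is continuous for $\delta$, and $\delta(\pi^s,\pi)\le r$ for all $s$. We claim that

$$\varphi^0(y)\ge v\quad\text{whenever }s<2\text{ and }y\text{ is feasible for }\pi^s.\tag{10}$$

For $s\le1$ this follows from (9), because $\lambda<1$. For $1<s<2$ we have

$$g^s=(2-s)(g+p)+(s-1)(g+q)\ge(2-s)g^1,$$

so every feasible point of $\pi^s$ is feasible for $\pi^1$. This proves (10).

Finally, let

$$\bar s:=\sup\{s\in[0,2[\ :\ \pi^s\in\Pi_c\}.$$

By (10), $\pi^{\bar s}$ is a limit of bounded problems. Hence $\pi^{\bar s}\in\operatorname{cl}\Pi_s$ by Proposition 2(iii). If $\bar s<2$, the problems $\pi^s$ with $\bar s<s<2$ are inconsistent. If $\bar s=2$, then $g^{\bar s}=g+q\ge0$. In both cases $\pi^{\bar s}\in\operatorname{cl}\Pi_i$, and so $\pi^{\bar s}\in\Pi_{\rm tot}$. ■

**Theorem 1** *For every problem $\pi$ of the form (1), with $e$ given by (5),*

$$\boxed{\ \delta(\pi,\Pi_{\rm tot})=\max\left\{\sup_{x\in X}\frac{[-g(x)]_+}{\|\hat x\|},\ \inf_{x\in D}e(x)\right\}.\ }$$

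**Proof.** Combine Proposition 4 with Proposition 2(ii) and (7). ■

The case of distance zero extends [8, Proposition 5] to convex problems in Banach spaces, and replaces its three alternatives by one criterion.

**Corollary 1** *A problem $\pi\in\Pi$ is totally ill-posed if and only if $g\ge0$ and, for every $\varepsilon>0$, there is $x\in X$ such that:*

(i) *$g_t(x)\le\varepsilon\|\hat x\|$ for all $t\in T$;*

(ii) *for each $y\in D$ with $\varphi(y)<\varphi(x)-\varepsilon\|y-x\|$, some $t\in T$ satisfies $\rho_t(x,y)\le\varepsilon$.*

**Proof.** Conditions (i) and (ii) hold if $x\in D$ and $e(x)<\varepsilon$. Conversely, they imply $x\in D$ and $e(x)\le\varepsilon$. Since $\Pi_{\rm tot}$ is closed, Theorem 1 applies. ■

**Corollary 2** *If $\pi$ is bounded, then $\delta(\pi,\Pi_{\rm tot})=\delta(\pi,\Pi_i)$. If $\pi$ is inconsistent, then $\delta(\pi,\Pi_{\rm tot})=\delta(\pi,\Pi_s)$.*

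**Proof.** Use (3) and Proposition 2(iii). ■

In particular, for a bounded LSIP problem the formula of [2] also measures the distance to total ill-posedness. It is the distance from the origin to $\operatorname{co}\{(a_t,b_t):t\in T\}+\mathbb R_+(0,1)$.

## 4 Geometrical conditions for the total ill-posedness

By [3, Theorem 3], an LSIP problem in $\operatorname{bd}\Pi_c$ is totally ill-posed if and only if it belongs to $\operatorname{cl}(\Pi_c\cap\operatorname{bd}\Pi_c)$ or $0\in\operatorname{bd}Z^+$, where

$$Z^+:=\operatorname{co}\{-a_t,\ t\in T;\ c\}.$$

The path in Proposition 4 gives a version of this alternative for convex constraints in any Banach space.

**Proposition 5** *Assume that the objective is linear ($h=0$). Then $\pi$ is totally ill-posed if and only if at least one of the following holds:*

(i) *$\inf_{x\in D}e_0(x)=0$, that is, $\pi\in\operatorname{cl}(\Pi_c\cap\operatorname{bd}\Pi_c)$;*

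(ii) *$g\ge0$, and there is a sequence $(x_k)$ such that*

$$\|x_k\|\to\infty,\qquad\frac{g(x_k)}{\|x_k\|}\to0,\qquad\liminf_{k}\frac{\langle c,x_k\rangle}{\|x_k\|}\ge0.\tag{11}$$

**Proof.** Under (i), we have $\pi\in\operatorname{cl}\Pi_i$. Also $\pi\in\operatorname{cl}\Pi_s$, by (7) and the inequality $e\le e_0$.

Assume (ii) and fix $\varepsilon>0$. Take $\xi_k\in X^*$ of norm one with $\langle\xi_k,x_k\rangle=\|x_k\|$, and put $c_k:=c+\varepsilon\xi_k$. For large $k$ we have $\langle c_k,x_k\rangle\ge\varepsilon\|x_k\|/2$, so the numbers

$$\eta_k:=\frac{g(x_k)+1}{\langle c_k,x_k\rangle}$$

are positive and tend to zero. Consider the problem with objective $c_k$ and constraint functions $g_t-\eta_k\langle c_k,\cdot\rangle$. The point $x_k$ is feasible, and every feasible $y$ satisfies $\langle c_k,y\rangle\ge g(y)/\eta_k\ge0$. This problem is therefore bounded, and it lies within $\varepsilon$ of $\pi$ for large $k$. By Proposition 2(ii) and (iii), $\pi\in\Pi_{\rm tot}$.

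Conversely, let $\pi\in\Pi_{\rm tot}$, so that $g\ge0$, and suppose that no sequence satisfies (11). Then there are $\eta,R>0$ such that

$$g(y)\le\eta\|\hat y\|\ \text{ and }\ \langle c,y\rangle\ge-\eta\|y\|\quad\Longrightarrow\quad\|y\|\le R.$$

Carry out the construction in the proof of Proposition 4 with any $r\in\,]0,\eta[$. If $\lambda=1$, then $\pi^0\in\Pi_c\cap\operatorname{bd}\Pi_c$.

If $\lambda<1$, then (4) and (10) show that every feasible point $y$ of a problem $\pi^s$, $s<2$, satisfies

$$g(y)\le r\|\hat y\|,\qquad\langle c,y\rangle\ge v-r\|y\|.$$

Hence $\|y\|\le\max\{R,|v|/(\eta-r)\}$. Choose $s_k\to\bar s$ with $s_k<2$, and points $y_k$ feasible for $\pi^{s_k}$. As $(y_k)$ is bounded,

$$0\le\inf g^{\bar s}\le g^{\bar s}(y_k)\le\delta(\pi^{s_k},\pi^{\bar s})\|\hat y_k\|\to0.$$

By Proposition 2(iv), $\pi^{\bar s}\in\operatorname{cl}(\Pi_c\cap\operatorname{bd}\Pi_c)$.

In both cases $\delta(\pi,\Pi_c\cap\operatorname{bd}\Pi_c)\le r$. Letting $r\to0$ gives (i). ■

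For linear problems with bounded right-hand sides, both alternatives reduce to the position of the origin relative to $Z^+$ and to

$$C:=\operatorname{co}\{(a_t,b_t):t\in T\}.$$

The next corollary extends [8, Corollary 3], where $X=\mathbb R^n$ and $T$ is finite. The vectors $a_t$ need not be bounded.

**Corollary 3** *In the linear case, assume $\sup_{t\in T}|b_t|<+\infty$, and consider the conditions:*

(a) $\inf_{x\in X}g(x)/\|\hat x\|=0$;

(b) $0\in\operatorname{cl}^*C$;

(c) *$0$ is not in the norm interior of $\operatorname{cl}^*Z^+$.*

*Then $\pi\in\operatorname{cl}(\Pi_c\cap\operatorname{bd}\Pi_c)$ if and only if* (a) *and* (b) *hold. Moreover, $\pi$ is totally ill-posed if and only if* (a) *holds together with* (b) *or* (c).

**Proof.** By Proposition 2(i) and (ii), condition (a) means $\pi\in\operatorname{bd}\Pi_c$. We may thus assume it throughout.

By separation, (c) is equivalent to

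$$\inf_{\|d\|=1}\max\Big\{\sup_{t\in T}\langle a_t,d\rangle,\ -\langle c,d\rangle\Big\}\le0.$$

The functions $g$ and $\sup_t\langle a_t,\cdot\rangle$ differ by at most $\sup_t|b_t|$, and $g\ge0$. Hence this inequality is equivalent to the existence of a sequence as in (11): take $x_k=kd_k$ in one direction and $d_k=x_k/\|x_k\|$ in the other. By Proposition 5, only the first assertion remains to be proved.

Let $f(u):=\sup_t\langle(a_t,b_t),u\rangle$ for $u\in X\times\mathbb R$. Condition (b) means $f\ge0$, a property preserved by limits in $\Pi$. Let $\pi'\in\Pi_c\cap\operatorname{bd}\Pi_c$ have the feasible point $x$. If $f'(u)<0$, then $f'(\hat x+\theta u)<0$ for all $\theta>0$. For small $\theta$, the vector $\hat x+\theta u$ is a positive multiple of some $\hat y$, contradicting $g'\ge0$. Thus $f'\ge0$, and (b) is necessary.

Now assume $f\ge0$. By (a), there are unit vectors $u_k$ with negative last coordinate and $f(u_k)\le1/k^2$. Proposition 1(ii) gives $w_k=(d_k,\alpha_k)$ and $p_k\in\partial f(w_k)$ with $\|w_k-u_k\|\le1/k$ and $\|p_k\|\le1/k$. Put

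$$(a_t^k,b_t^k):=(a_t,b_t)-p_k.$$

Since $f$ is sublinear, the support function $f^k=f-\langle p_k,\cdot\rangle$ of these vectors is non-negative and vanishes at $w_k$. If $\alpha_k<0$ for infinitely many $k$, the corresponding problems lie in $\Pi_c\cap\operatorname{bd}\Pi_c$ and converge to $\pi$.

Otherwise $\alpha_k\ge0$ for large $k$. Then $\alpha_k\to0$ and $\liminf_k\|d_k\|>0$. For large $k$, choose uniformly bounded $\xi_k\in X^*$ with $\langle\xi_k,d_k\rangle=1$, put $\beta_k:=\alpha_k+1/k$, and replace $a_t^k$ by $a_t^k+\beta_kb_t^k\xi_k$. The new support function is

$$(x,\alpha)\mapsto f^k\big(x,\ \alpha+\beta_k\langle\xi_k,x\rangle\big).$$

It is non-negative and vanishes at $(d_k,-1/k)$, so the new problems lie in $\Pi_c\cap\operatorname{bd}\Pi_c$. They converge to $\pi$ because the $b_t$ are bounded. ■

We finish with three linear examples. The first shows that the criterion of [8] cannot be transferred literally to Banach spaces.

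**Example 1** Let $X=c_0$, with the norm $\max\{\|x\|_\infty,|\alpha|\}$ on $X\times\mathbb R$. Take any objective, the constraints $x_t\le0$ for $t=1,2,\dots$, and the constraint $\langle0,x\rangle\le-1$. This problem is inconsistent.

Here $g\ge1$, with equality at the points $(-k,0,0,\dots)$, so (a) holds. Condition (b) holds because the unit vectors of $\ell^1$ converge weak\* to zero. By Corollary 3, $\pi\in\operatorname{cl}(\Pi_c\cap\operatorname{bd}\Pi_c)$. However, every element of $C$ has norm one, whereas condition (ii) of [8, Proposition 4] forces the origin into the norm closure of $C$.

In the remaining examples $X=\mathbb R$, the norms are Euclidean, $c=1$, $D=\mathbb R$ and $g\ge1$. Theorem 1 and Remark 1 then give $\delta(\pi,\Pi_{\rm tot})=\inf_xe(x)$, where

$$e(x)=\max\left\{\frac{g(x)}{\sqrt{1+x^2}},\ \min\Big\{1,\ \inf_{t\in T}\operatorname{dist}\big((a_t,b_t),R_x\big)\Big\}\right\}$$

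and $R_x:=\{(a,ax):a\le0\}$.

**Example 2** Let $T=\{1,2,3,4\}$. The problems $\pi$ and $\tilde\pi$ share the coefficient vectors $(0,-1)$, $(1,0)$ and $(2,0)$. The fourth vector is $(1,0)$ in $\pi$ and $(1/2,-1/2)$ in $\tilde\pi$. Both problems have the same set $C$, and $g(x)=\max\{1,2x\}$.

For $x\ge0$ we have $g(x)/\sqrt{1+x^2}\ge2/\sqrt5$, with equality at $x=1/2$. Since $\operatorname{dist}((0,-1),R_{1/2})=2/\sqrt5$, the minimum of $e$ over $x\ge0$ is $2/\sqrt5$ for both problems.

For $x\le0$, the origin is the point of $R_x$ nearest to each coefficient vector. Hence $e(x)=1$ for $\pi$, while $e(x)=\max\{(1+x^2)^{-1/2},1/\sqrt2\}$ for $\tilde\pi$. Therefore

$$\delta(\pi,\Pi_{\rm tot})=\frac2{\sqrt5},\qquad\delta(\tilde\pi,\Pi_{\rm tot})=\frac1{\sqrt2}.$$

By Corollary 2, these are also the distances to $\Pi_s$. Thus, even in ordinary linear programming, neither distance is a function of $c$ and $C$. This contrasts with the formula of [2], and explains why individual constraints appear in (5).

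**Example 3** Take the coefficient vectors $(0,-1)$ and $(1,t)$, $t\ge0$. Then $g(x)=\max\{1,x\}$, so (a) holds. Condition (b) holds because $(1/(1+t),0)\in C$ for all $t\ge0$.

For $x\le0$, all coefficient vectors are at distance at least one from $R_x$, so $e(x)=1$. For $x\ge0$, we have $e(x)\ge g(x)/\sqrt{1+x^2}\ge1/\sqrt2$, with equality at $x=1$. Hence $\delta(\pi,\Pi_{\rm tot})=1/\sqrt2$. The boundedness of the $b_t$, which Theorem 1 does not need, cannot be removed from Corollary 3.
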